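# Decentralization Can Beat Centralization at Sharp Minima Over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Hu, Chen, Deng and So (2023) observed that their decentralized Riemannian subgradient method (DRSM), run on a complete graph, outperformed its centralized counterpart (CRSM) with the same stepsizes $\beta_k$. We ask whether such an advantage can be proved and how large it can be. Near a sharp minimum, CRSM oscillates with amplitude of order $\beta_k$. The agents of DRSM oscillate too, but we show that their oscillations descend an energy whose local minimizers make them cancel. If the local objectives grow like rotation-invariant norms in $D$ dimensions, then under a nondegeneracy condition and an arbitrarily small dither, the error of the mean of $n$ agents is smaller by a factor of order $n/\sqrt{\min\{n,D\}}$. This order is optimal. For dual principal component pursuit with $N$ samples per agent, three agents already gain a factor of order at least $N^{1/4}$. On the population problem, the mean of the unmodified DRSM converges linearly from an open set of initial points, even with constant or $O(1/\sqrt{k})$ stepsizes.

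## 1 Introduction

A decentralized method is usually judged by how little it loses against a central server that holds all the data. This paper exhibits a setting in which it gains. Consider

$$\min_{x\in\mathcal M}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal M:=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\},$$

where the weakly convex function $f_i$ is known only to agent $i$. In DRSM (Wang et al., 2023), each agent combines a consensus step of size $\alpha$, using $t\ge1$ rounds of a mixing matrix $W$, with a Riemannian subgradient step of size $\beta_k$. We assume the following throughout.

**Assumption 1.1.** $W$ is symmetric and doubly stochastic, with second largest singular value $\sigma_2<1$. Moreover, $\alpha\in(0,1]$ and $A:=(1-\alpha)I+\alpha W^t\succeq0$.

The condition $A\succeq0$ holds whenever $\alpha\le1/2$. It always holds on the *complete graph*, by which we mean $W=J:=\frac1n1_n1_n^\top$.

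In their experiment on dual principal component pursuit (DPCP) with $\beta_k=0.05/\sqrt k$, Wang et al. (2023, Section 6.1) remark, without explanation, that the mean of DRSM on the complete graph does better than CRSM. Both methods use full subgradients, so the agents have no sampling noise to average out. This raises our question:

*Can disagreement among the agents make the subgradient method more accurate than its centralized version, and by how much?*

### 1.1 Related work

Analyses of subgradient methods under sharpness obtain linear convergence from geometrically decaying stepsizes (Davis et al., 2018; Li et al., 2021; Wang et al., 2023). The decentralized analysis treats disagreement as an error. Linear speedup and network independence results (Lian et al., 2017; Olshevsky, 2020) show that a decentralized method can match the centralized rate.

Benefits of disagreement have been studied mainly for smooth stochastic training. Zhu et al. (2023) show that it smooths the loss, Zhu et al. (2025) derive a possible rate advantage under a progressive sharpening assumption, and Wang and Johansson (2026) use it to find flatter minima. Chen et al. (2026) report that decentralization can accelerate convergence. We know of no earlier separation of the kind in Table 1.

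**Table 1.** Asymptotic distance to a sharp solution set. DRSM is run on the complete graph and measured at its mean. The stepsizes are not summable.

| Method and problem | Distance | Dither |
|---|---|---|
| CRSM (Proposition 3.3) | at least of order $\beta_k$ | with or without |
| DRSM, invariant norms (Theorem 4.5) | $O(\beta_k\sqrt{\min\{n,D\}}/n)$ | arbitrarily small |
| DRSM, DPCP (Theorem 5.3) | $O(\beta_kN^{-1/4})$ | $O(N^{-1/2})$ |
| DRSM, population DPCP (Theorem 5.4) | $O(\beta_kq^k)$, $q<1$ | none |

Several of our tools have precedents. Bolte et al. (2020) show that subgradient oscillations compensate over time, whereas ours compensate across agents. Li (2026) and Li and Hu (2026) study cycles of iterates rescaled by the stepsize. Our energy identity is akin to the monotonicity of the generalized power method (Journée et al., 2010). Lemma 4.2 uses linear dependence as in vector balancing (Bárány and Grinberg, 1981), and Lemma 5.1 uses perturbations familiar from Burer–Monteiro landscapes (Boumal et al., 2016). Small random perturbations are a standard way to select attractors (Ruelle, 1981) and to avoid saddles in subgradient methods (Davis et al., 2021).

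### 1.2 Our contributions

We show that DRSM becomes a descent method once its iterates are divided by $(-1)^k\beta_k$. At every local minimizer of the corresponding energy, the errors of the agents nearly cancel. On the complete graph the resulting gain is of order $n$ for fixed $D$, which exceeds the factor $\sqrt n$ obtained by averaging independent errors. For DPCP we determine all local minimizers and show that the cancellation is exact.

These are local results, and they compare the current iterates of the two methods under a common stepsize sequence. They do not concern worst-case oracle complexity.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Bold letters denote stacks $\mathbf x=(x_1,\dots,x_n)$, on which $n\times n$ matrices act blockwise. We put $\|\mathbf x\|_\infty=\max_i\|x_i\|$, $\hat x=\frac1n\sum_ix_i$ and $\hat{\mathbf x}=1_n\otimes\hat x$. The induced arithmetic mean is $\bar x=\hat x(\hat x^\top\hat x)^{-1/2}$.

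The projection onto the tangent space $\mathrm T_x\mathcal M$ is $\mathcal P_x(u)=u-x\operatorname{sym}(x^\top u)$. The Riemannian subdifferential is $\partial_{\mathcal R}f_i(x)=\mathcal P_x(\partial f_i(x))$, and it is bounded on $\mathcal M$. The polar retraction is $\mathcal R_x(\eta)=(x+\eta)(I+\eta^\top\eta)^{-1/2}$. The constant $C$ may change from line to line.

### 2.2 Local norms at a sharp minimum

Fix $x^*\in\mathcal M$. We allow two kinds of solution set $\mathcal X$, each with a space $\mathcal V$ of error directions:

- (a) a subspace is sought: $\mathcal X=\{x^*Q:Q\in O(r)\}$ and $\mathcal V=\{z:x^{*\top}z=0\}$;
- (b) a frame is sought: $\mathcal X=\{x^*\}$ and $\mathcal V=\mathrm T_{x^*}\mathcal M$.

Let $D=\dim\mathcal V\ge1$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. In both cases, $\Pi x=0$ and $\mathcal V\subseteq\mathrm T_x\mathcal M$ for $x\in\mathcal X$. As $x\in\mathcal M$ approaches $\mathcal X$,

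$$\|\Pi x\|\le\operatorname{dist}(x,\mathcal X)\le(1+o(1))\|\Pi x\|.\tag{1}$$

We compare each $f_i$ with a norm $h_i$ on $\mathcal V$, under the following standing assumption.

**Assumption 2.1 (Rotation invariance).** The norms satisfy $\kappa\|z\|\le h_i(z)\le L\|z\|$ with $\kappa>0$. There are finitely many skew-symmetric maps $K_l$ on $\mathcal V$ such that $\sum_lK_l^2=-\mathrm{Id}$ and $h_i\circ e^{\lambda K_l}=h_i$ for all $i,l$ and $\lambda\in\mathbb R$.

**Definition 2.2 (Misfit).** Put

$$\tau(x)=\max_i\max_{g\in\partial_{\mathcal R}f_i(x)}\operatorname{dist}\big(\Pi g,\partial h_i(\Pi x)\big),\qquad \tau=\lim_{\delta\downarrow0}\ \sup_{\operatorname{dist}(x,\mathcal X)\le\delta}\tau(x).$$

A small misfit requires every $f_i$, and not only their sum, to grow sharply away from $\mathcal X$.

**Example 2.3.** In case (a) with $r\ge2$, any norms of the form $h_i(z)=\sum_j\|B_{ij}z\|$ satisfy Assumption 2.1. Take for $K_l$ the right multiplications by the generators of the coordinate plane rotations of $\mathbb R^r$, divided by $\sqrt{r-1}$. Multiples of $\|\cdot\|$ qualify in both cases when $D\ge2$. If $f_i(x)=h_i(\Pi x)+\phi_i(x)$ with $\phi_i$ smooth, then $\tau\le\max_i\max_{\mathcal X}\|\operatorname{grad}\phi_i\|$.

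## 3 DRSM at the Scale of the Stepsize

We study the iteration

$$x_{i,k+1}=\mathcal R_{x_{i,k}}\Big(\alpha\,\mathcal P_{x_{i,k}}\Big(\sum_jW^t_{ij}x_{j,k}\Big)-\beta_k\tilde g_{i,k}\Big),\qquad \tilde g_{i,k}=g_{i,k}+\mathcal P_{x_{i,k}}(\xi_{i,k}).\tag{DRSM}$$

Here $g_{i,k}\in\partial_{\mathcal R}f_i(x_{i,k})$ is a measurable function of the past. The *dithers* $\xi_{i,k}$ are independent and uniform on the ball of radius $\nu\ge0$ in $\mathbb R^{d\times r}$. For $\nu=0$ this is the method of Wang et al. (2023). CRSM is the same iteration with a single agent holding $f$.

**Assumption 3.1 (Diminishing stepsizes).** $\beta_k=\mu b_k$, where $(b_k)$ is a fixed positive nonincreasing sequence with $b_0=1$, $b_k\to0$, $\sum_kb_k=\infty$ and $b_{k+1}/b_k\to1$.

This assumption is in force until Section 5.3. Define

$$\mathbf y_k=\frac{(-1)^k}{\beta_k}\,\Pi\mathbf x_k,\qquad H(\mathbf y)=\sum_ih_i(y_i),\qquad T(\mathbf y)=\partial H(\mathbf y)-A\mathbf y .$$

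The set-valued map $T$ is locally bounded and has a closed graph.

**Lemma 3.2 (Rescaled dynamics).** *Let $\tau+\nu<\kappa/2$. There are $\delta_0,\mu_0>0$ with the following property. If*

$$\mu\le\mu_0,\qquad\max_i\operatorname{dist}(x_{i,0},\mathcal X)\le\delta_0,\qquad\|\mathbf x_0-\hat{\mathbf x}_0\|\le\mu,\tag{2}$$

*then $(\mathbf y_k)$ is bounded and $\operatorname{dist}(\bar x_k,\mathcal X)=\beta_k(\|\hat y_k\|+o(1))$. Moreover, with $\mathbf w_k=(-1)^k\Pi\mathbf g_k-A\mathbf y_k$, there are $\mathbf v_k\in T(\mathbf y_k)$ such that*

$$\mathbf y_{k+1}=\mathbf w_k+(-1)^k\Pi\boldsymbol\xi_k+o(1),\qquad\|\mathbf w_k-\mathbf v_k\|_\infty\le\tau+o(1).\tag{3}$$

**Proof.** Let $e_k=\|\mathbf x_k-\hat{\mathbf x}_k\|$. For $x,x'\in\mathcal M$ we have $\mathcal P_x(x')=x'-x+\frac12x(x-x')^\top(x-x')$, and $\mathcal R_x(\eta)=x+\eta+O(\|\eta\|^2)$. Hence

$$\mathbf x_{k+1}=A\mathbf x_k-\beta_k\tilde{\mathbf g}_k+O(e_k^2+\beta_k^2).\tag{4}$$

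It follows that $e_{k+1}\le\sigma e_k+C(e_k^2+\beta_k)$, where $\sigma=\|A-J\|_{\rm op}<1$. Fix $\sigma'\in(\sigma,1)$. As long as $Ce_l\le\sigma'-\sigma$ for $l<k$, we get

$$e_k\le C\mu\sum_{l\le k}(\sigma')^{k-l}b_l\le C\beta_k,$$

where the last step uses $b_{l+1}/b_l\to1$. For small $\mu$, induction gives $e_k\le C\beta_k$ for all $k$.

Choose $\delta$ so that $\tau(x)+\nu\le\kappa/2$ and $\operatorname{dist}(x,\mathcal X)\le2\|\Pi x\|$ within distance $2\delta$ of $\mathcal X$. Put $\mathbf z_k=\Pi\mathbf x_k$, and suppose that all agents are within $\delta$ of $\mathcal X$ at time $k$. Since $\langle u,z\rangle=h_i(z)$ for $u\in\partial h_i(z)$, we have $\langle\Pi\tilde{\mathbf g}_k,\mathbf z_k\rangle\ge\frac\kappa2\|\mathbf z_k\|$. Also $\|A\mathbf z_k-\mathbf z_k\|\le e_k$. Therefore

$$\|A\mathbf z_k-\beta_k\Pi\tilde{\mathbf g}_k\|^2\le\|\mathbf z_k\|^2-\kappa\beta_k\|\mathbf z_k\|+C\beta_k^2 .$$

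By (4), there is $C_0$ such that, for all small $\mu$,

$$\|\mathbf z_{k+1}\|\le\max\{\|\mathbf z_k\|-\kappa\beta_k/8,\ C_0\beta_k\}.\tag{5}$$

Take $\delta_0,\mu_0$ so small that $\max\{\sqrt n\delta_0,C_0\mu_0\}\le\delta/2$ and no agent moves by more than $\delta$ in one step. By induction the agents stay within $\delta$ of $\mathcal X$, so (5) always holds.

Since $\sum\beta_k=\infty$, the second term attains the maximum in (5) infinitely often. Once $\beta_k/\beta_{k+1}$ is close enough to $1$, such a step gives $\|\mathbf y_{k+1}\|\le2C_0$, and (5) preserves this bound. Thus $(\mathbf y_k)$ is bounded and the agents approach $\mathcal X$.

Applying $(-1)^{k+1}\Pi/\beta_k$ to (4) gives (3), because $\partial H(\mathbf y_k)=(-1)^k\partial H(\mathbf z_k)$ and $\Pi\mathcal P_{x_{i,k}}\to\Pi$. Finally, $\hat x_k^\top\hat x_k=I+O(e_k^2)$ gives $\bar x_k=\hat x_k+O(\beta_k^2)$, and (1) gives the distance formula. ∎

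Condition (2) allows all agents to start from one point near $\mathcal X$. The lemma also yields the centralized benchmark.

**Proposition 3.3 (Centralized error).** *Run CRSM with $\tau+\nu<\kappa/2$ under (2). If $x_k\notin\mathcal X$ for all $k\ge1$, which holds almost surely when $\nu>0$, then*

$$\limsup_{k\to\infty}\frac{\operatorname{dist}(x_k,\mathcal X)}{\beta_k}\ge\frac{\kappa-\tau-\nu}2>\frac\kappa4\qquad\text{and}\qquad\sum_k\operatorname{dist}(x_k,\mathcal X)=\infty .$$

**Proof.** By the sum rule, $f$ has misfit at most $\tau$ with respect to the norm $\frac1n\sum_ih_i$. Subgradients of this norm at nonzero points have length at least $\kappa$. So (3) with $A=1$ gives $\|y_k\|+\|y_{k+1}\|\ge\kappa-\tau-\nu-o(1)$, and both claims follow. If $\nu>0$, then $x_{k+1}$ has a density on $\mathcal M$, since $\mathcal R_x$ is a diffeomorphism near $0$. The set $\mathcal X$ is null. ∎

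## 4 Cancellation Under Sharpness

Our analysis rests on the continuous, coercive energy

$$E(\mathbf y)=\tfrac12\langle\mathbf y,(I+A)\mathbf y\rangle-H(\mathbf y).$$

Because $A$ enters with a plus sign, the energy favors neighbors that point in *different* directions.

**Lemma 4.1 (Descent).** *If $\mathbf v\in T(\mathbf y)$, then $E(\mathbf v)\le E(\mathbf y)$. Equality requires that $\mathbf v=\mathbf y+1_n\otimes z$ for some $z$ and that $H$ be affine on $[\mathbf y,\mathbf v]$. If $\mathbf y$ is a local minimizer of $E$, then $T(\mathbf y)=\{\mathbf y\}$.*

**Proof.** Write $\mathbf v=\mathbf u-A\mathbf y$ with $\mathbf u\in\partial H(\mathbf y)$, and let $\Delta=\mathbf v-\mathbf y=\mathbf u-(I+A)\mathbf y$. Expanding the quadratic gives

$$E(\mathbf y)-E(\mathbf v)=\tfrac12\langle\Delta,(I-A)\Delta\rangle+\big[H(\mathbf v)-H(\mathbf y)-\langle\mathbf u,\Delta\rangle\big].$$

Both terms are nonnegative, and they vanish only in the stated case. For the last claim, the quadratic $\frac12\langle\cdot,(I+A)\cdot\rangle-\langle\mathbf u,\cdot\rangle$ majorizes $E$ and equals it at $\mathbf y$. It is therefore stationary at $\mathbf y$, so $\mathbf u=(I+A)\mathbf y$. ∎

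**Lemma 4.2 (Balancing).** *Every local minimizer $\mathbf y$ of $E$ satisfies*

$$\|\hat y\|\le L\sqrt{\frac{\min\{n,D\}}{n^2}+2\sigma_2^t}.$$

**Proof.** Fix $\theta\in\mathbb R^n$. Along the curve $y_i(\lambda)=e^{\lambda\theta_iK_l}y_i$, the energy equals a constant plus $\frac\alpha2\sum_{i,j}W^t_{ij}\langle y_i,e^{\lambda(\theta_j-\theta_i)K_l}y_j\rangle$. Its second derivative at $\lambda=0$ is nonnegative. Summing over $l$ gives

$$\sum_{i,j}W^t_{ij}(\theta_i-\theta_j)^2\langle y_i,y_j\rangle\le0 .$$

Put $\chi_i=\langle y_i,(W^t\mathbf y)_i\rangle-\sigma_2^t\|y_i\|^2$. Expanding the square and using $W^t\preceq J+\sigma_2^tI$, we obtain

$$\sum_i\theta_i^2\chi_i\le\frac1n\Big\|\sum_i\theta_iy_i\Big\|^2\qquad\text{for all }\theta\in\mathbb R^n.$$

Let $P=\{i:\chi_i>0\}$. The last inequality shows that the $y_i$ with $i\in P$ are linearly independent, so $|P|\le\min\{n,D\}$. It also gives $\chi_i\le\|y_i\|^2/n$.

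By Lemma 4.1, $(2-\alpha)y_i+\alpha(W^t\mathbf y)_i\in\partial h_i(y_i)$. Pairing this with $y_i$ shows that $\|y_i\|\le L$ for $i\in P$. Moreover, $\|\mathbf y\|\le\|(I+A)\mathbf y\|\le\sqrt nL$. Using $W^t\succeq J-\sigma_2^tI$, we conclude that

$$n\|\hat y\|^2-2\sigma_2^tnL^2\le\sum_i\chi_i\le\frac{|P|L^2}{n}.\qquad∎$$

We next show that the iterates find local minimizers. Let $\Omega$ and $\Omega'$ be the compact sets of accumulation points of $(\mathbf y_k)$ and $(\mathbf v_k)$. Since $T$ has a closed graph,

$$T(\mathbf y)\cap\Omega'\neq\emptyset\qquad\text{for every }\mathbf y\in\Omega.\tag{6}$$

**Lemma 4.3.** *Let $0<\nu<\kappa/3$ and $\tau\le\nu/2$, and assume (2). Almost surely, $\Omega$ contains the ball of radius $\nu/2$ about every point of $\Omega'$. Consequently, with $E_*=\min_\Omega E$, the set $\Omega_*=\{\mathbf v\in\Omega':E(\mathbf v)=E_*\}$ is a nonempty subset of $\Omega$ consisting of local minimizers of $E$.*

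**Proof.** The vectors $(-1)^k\Pi\boldsymbol\xi_k$ are identically distributed and independent of the past, with support $S=\{\|\cdot\|_\infty\le\nu\}\subset\mathcal V^n$. The vector $\mathbf w_k$ is determined by the past. Take open sets $B,B'$ from a countable base, with $B'\cap S\ne\emptyset$. By the conditional Borel–Cantelli lemma, the following holds almost surely for all such pairs: if $\mathbf w_k\in B$ infinitely often, then $(\mathbf w_k,(-1)^k\Pi\boldsymbol\xi_k)\in B\times B'$ infinitely often.

By (3), it follows that $\mathbf w+S\subseteq\Omega$ for every accumulation point $\mathbf w$ of $(\mathbf w_k)$. Each $\mathbf v\in\Omega'$ has such a $\mathbf w$ with $\|\mathbf w-\mathbf v\|_\infty\le\nu/2$. This proves the first claim, and it shows that the points of $\Omega_*$ are local minimizers. Applying (6) and Lemma 4.1 at a minimizer of $E$ on $\Omega$ shows that $\Omega_*\neq\emptyset$. ∎

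To keep the iterates near these minimizers, we exclude the equality case of Lemma 4.1.

**Assumption 4.4 (No common flat direction).** The norms $h_i$ are semialgebraic. Every local minimizer of $E$ has a neighborhood containing no segment $[\mathbf y,\mathbf y+1_n\otimes z]$, $z\ne0$, on which $H$ is affine.

If the unit balls of the $h_i$ are strictly convex, such a segment has all $y_i\in\mathbb Rz$. It then suffices that no local minimizer has all its blocks on one line. For example, in case (a) the assumption holds for $h_i(z)=\|B_iz\|$ when the positive definite matrices $B_i$ have no common eigenvector. Indeed, a local minimizer with blocks in $\mathbb Rz$ would give $B_i^2z\in\mathbb Rz$ for all $i$, by Lemma 4.1.

**Theorem 4.5 (Cancellation).** *Suppose that Assumption 4.4 holds, and let $\varepsilon>0$. There is $\nu_0>0$, depending only on $\varepsilon$, $A$ and the norms $h_i$, with the following property. If $0<\nu\le\nu_0$, $\tau\le\nu/2$ and (2) holds, then almost surely $\mathbf y_k$ eventually stays within $\varepsilon$ of the set of local minimizers of $E$. In particular,*

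$$\limsup_{k\to\infty}\frac{\operatorname{dist}(\bar x_k,\mathcal X)}{\beta_k}\le L\sqrt{\frac{\min\{n,D\}}{n^2}+2\sigma_2^t}+\varepsilon .$$

**Proof.** If $\mathbf y$ is near a local minimizer, so is every point of $T(\mathbf y)$, by Lemma 4.1 and upper semicontinuity. Assumption 4.4 therefore gives, for $\mathbf y$ near any local minimizer,

$$\mathbf v\in T(\mathbf y)\ \text{ and }\ E(\mathbf v)=E(\mathbf y)\quad\Longrightarrow\quad\mathbf v=\mathbf y.\tag{7}$$

Points with $\mathbf y\in T(\mathbf y)$ are Clarke critical for $E$. A locally Lipschitz semialgebraic function has finitely many Clarke critical values (Bolte et al., 2007, Corollary 9). Call a connected component of a level set of $E$ a *well* if all its points are local minimizers. Semialgebraic sets have finitely many components, so there are finitely many wells.

**Part 1: $\Omega$ meets a well.** Let $\mathbf y$ be close to a point of $\Omega_*$ and satisfy $E(\mathbf y)=E_*$. Then $\mathbf y\in\Omega$ by Lemma 4.3. By (6) there is $\mathbf v\in T(\mathbf y)\cap\Omega'$, and $E_*\le E(\mathbf v)\le E(\mathbf y)$. By (7), $\mathbf y=\mathbf v\in\Omega_*$. Thus the nonempty closed set $\Omega_*$ is relatively open in $\{E=E_*\}$, and it contains a well.

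**Part 2: every well traps the iterates.** Let $\mathcal K$ be a well at level $E_0$. Choose a compact neighborhood $U$ of $\mathcal K$ on which (7) holds, $E$ takes no critical value other than $E_0$, and $E>E_0$ outside $\mathcal K$. Then $E(\mathbf v)<E(\mathbf y)$ whenever $\mathbf y\in U\setminus\mathcal K$ and $\mathbf v\in T(\mathbf y)$.

The neighborhoods $U_\eta=U\cap\{E\le E_0+\eta\}$ shrink to $\mathcal K$ as $\eta\downarrow0$. Fix $\eta$ so small that $U_\eta$ lies within $\varepsilon$ of $\mathcal K$ and $T(U_\eta)\subset\operatorname{int}U$. We have $E<E_0+\eta$ on the compact set $T(U_\eta)$. This set is therefore at positive distance from the complement of $U_\eta$.

Choose $\nu_0<\kappa/3$ such that $2\sqrt n\nu_0$ is less than this distance for every well. By (3), $\|\mathbf y_{k+1}-\mathbf v_k\|\le2\sqrt n\nu$ for large $k$. For such $k$, $\mathbf y_k\in U_\eta$ implies $\mathbf y_{k+1}\in U_\eta$. By Part 1, some $U_\eta$ is visited at arbitrarily late times, so the iterates eventually stay in it. Lemmas 3.2 and 4.2 give the bound. ∎

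We add three comments.

i) On the complete graph $\sigma_2=0$. For small $\varepsilon$, the gain over Proposition 3.3 is at least of order $(\kappa/L)\,n/\sqrt{\min\{n,D\}}$. Any network attains this order once $\sigma_2^t\le n^{-2}$.

ii) When $\tau=0$, the dither may be arbitrarily small. Some perturbation is needed to cover common initial points, since identical agents with a common start would otherwise reproduce CRSM.

iii) Lemma 4.2 fails without rotation invariance. For $h_i(z)=(z_1^2+z_2^2/4)^{1/2}$, the aligned point $y_i\equiv(1/2,0)$ is a strict local minimizer for every $n$.

**Example 4.6 (The order is optimal).** Take case (a) with $r=2$, $m=d-2\ge2$, $n\ge2$ and $W=J$, so that $\mathcal V\cong\mathbb R^{m\times2}$. Let $f_i(x)=h_i(\Pi x)$ and $h_i(z)=\|B_iz\|$. Here $B_i$ is diagonal, with entry $1$ in position $\min\{i,m\}$ and $1/2$ elsewhere. Then $L=1$ and $\tau=0$.

As $\alpha\downarrow0$, the blocks of any limit of local minimizers are nonzero second-order critical points of $\|z\|^2-h_i(z)$. A nonzero critical point is either supported on row $\min\{i,m\}$ with norm $1/2$, or supported off that row with norm $1/4$. In the second case the Hessian has the eigenvalue $-6$, so only the first case occurs. Hence, for small $\alpha$, Assumption 4.4 holds and every local minimizer satisfies

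$$\|\hat y\|\ge\frac{\sqrt{\min\{n,m-1\}}-o(1)}{2n}\ge\frac{\sqrt{\min\{n,D\}}}{5n}.$$

By the first claim of Theorem 4.5, DRSM attains its bound up to a constant factor.

## 5 Exact Cancellation for Dual Principal Component Pursuit

We now take case (a) and $W=J$. Let $\mathcal S=\ker x^{*\top}$ and $m=d-r$, and identify $\mathcal V$ with $\mathbb R^{m\times r}$. Agent $i$ holds $N$ independent unit vectors $a_{ij}$. With probability $p_i>0$, such a vector is an inlier, uniform on the sphere of $\mathcal S$. Otherwise it is an outlier, uniform on the sphere of $\mathbb R^d$. The objectives are

$$f_i(x)=\frac1N\sum_{j=1}^N\|x^\top a_{ij}\| .$$

On $\mathcal M$, the expectation of $f_i$ equals $h_i(\Pi x)$ plus a constant, where

$$h_i(z)=p_i\psi(z^\top z),\qquad\psi(G)=c_m\,\mathbb E\sqrt{\gamma^\top G\gamma}.$$

Here $\gamma$ is a standard Gaussian vector in $\mathbb R^r$ and $c_m>0$. These norms are invariant under left multiplication by $O(m)$, so Assumption 2.1 holds for $m\ge2$.

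### 5.1 The energy landscape

The function $\psi$ is continuous and strictly concave on positive semidefinite matrices. On positive definite matrices it is analytic, with negative definite Hessian. With $c=2-\alpha$ and $G_i=y_i^\top y_i$,

$$E(\mathbf y)=\sum_i\Big[\frac c2\operatorname{tr}G_i-p_i\psi(G_i)\Big]+\frac{\alpha n}2\|\hat y\|^2.\tag{8}$$

By strict convexity and orthogonal invariance, the $i$th bracket has the unique minimizer $G_i=p_i^2s^2I$, where $s=\psi(I)/(cr)$. Put

$$\mathcal K=\{\mathbf y:\ \hat y=0,\ \ y_i^\top y_i=p_i^2s^2I\text{ for all }i\}.$$

When $\mathcal K$ is nonempty, it is the set of global minimizers of $E$.

**Lemma 5.1 (No spurious minimizers).** *Let $n\ge3$ and $d>3r$. There is $\delta_1>0$ such that, if $\max_ip_i\le(1+\delta_1)\min_ip_i$, every local minimizer of $E$ lies in $\mathcal K$.*

**Proof.** **Part 1: necessary conditions.** Let $\mathbf y$ be a local minimizer, and let $i\ne j$. Since $m>2r$, some unit vector $w\in\mathbb R^m$ is orthogonal to the columns of $y_i$ and $y_j$. Replace these blocks by $y_i\pm\lambda wv_i^\top$ and $y_j\pm\lambda wv_j^\top$. Their Gram matrices increase by $\lambda^2v_iv_i^\top$ and $\lambda^2v_jv_j^\top$.

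Average the change in (8) over the two signs, divide by $\lambda^2$, and let $\lambda\downarrow0$. With $\Lambda_i=p_ic_m\mathbb E[\gamma\gamma^\top/\|y_i\gamma\|]$ and $M_i=\Lambda_i-cI$, monotone convergence gives

$$v_i^\top M_iv_i+v_j^\top M_jv_j\le\frac\alpha n\|v_i+v_j\|^2 .$$

Taking $v_j=0$ shows that $y_i\ne0$ and that $\Lambda_i$ is finite, with $0\preceq\Lambda_i\preceq(c+\alpha/n)I$. Hence $\Lambda_i/2$ is a supergradient of $p_i\psi$ at $G_i$, and $\nabla h_i(y_i)=y_i\Lambda_i$. Stationarity and the choice $v_j=-v_i$ give

$$y_iM_i=\alpha\hat y,\qquad M_i+M_j\preceq0\quad(i\ne j).\tag{9}$$

Using $y_iM_i=y_jM_j$ to rewrite the cross terms, we find

$$\langle G_i-G_j,\Lambda_i-\Lambda_j\rangle=-\big\langle(y_i-y_j)(M_i+M_j),\,y_i-y_j\big\rangle\ge0.\tag{10}$$

**Part 2: the limit of equal fractions.** Scaling all $p_i$ by a common factor scales the minimizers by that factor. So if the lemma fails, there is a sequence $p\to1_n$ with local minimizers outside the corresponding sets $\mathcal K$. These minimizers are bounded, by Lemma 4.1. Pass to a subsequence along which $\mathbf y$ and all $\Lambda_i$ converge.

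In the limit, (9) and (10) hold, and $\Lambda_i/2$ is a supergradient of $\psi$ at $G_i$. Strict concavity and (10) force all $G_i$ to equal one matrix $G$. By (9), $\bar M=\frac1n\sum_iM_i\preceq0$ and

$$\alpha\|\hat y\|^2=\langle G,\bar M\rangle\le0 .$$

Thus $\hat y=0$ and $\langle G,\bar M\rangle=0$. Now $-\bar M/2$ is a subgradient of $\frac c2\operatorname{tr}-\psi$ at $G$, and it is positive semidefinite and orthogonal to $G$. So $G$ is the minimizer $s^2I$.

**Part 3: contradiction.** Far along the sequence, the blocks have full column rank. There $\hat y\neq0$, since otherwise (9) gives $M_i=0$ for all $i$, and hence $\mathbf y\in\mathcal K$. Pass to a subsequence with $\hat y/\|\hat y\|\to\Xi$. By (9), $M_i/(\alpha\|\hat y\|)$ converges to $S_i=s^{-2}y_i^\top\Xi$, where $y_i$ now denotes the limit. We have

$$y_iS_i=\Xi,\qquad S_i+S_j\preceq0\quad(i\ne j),\qquad\sum_iS_i=0 .$$

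The last two relations force $S_i+S_j=0$ for all $i\ne j$. Since $n\ge3$, all $S_i$ vanish. This contradicts $\|\Xi\|=1$. ∎

**Lemma 5.2.** *At $\mathbf y\in\mathcal K$ we have $0\preceq\nabla^2E\preceq2I$ and*

$$\ker\nabla^2E=\{\boldsymbol\eta:\ \hat\eta=0,\ \operatorname{sym}(y_i^\top\eta_i)=0\text{ for all }i\}.$$

*The number $2$ is an eigenvalue only if all blocks $y_i$ are scalar multiples of one matrix.*

**Proof.** The lower bound and the kernel follow from (8), because each bracket has a nondegenerate minimum in $G_i$. Next, $2I-\nabla^2E=(I-A)+\nabla^2H\succeq0$. A null vector of this operator has the form $1_n\otimes z$, with $\nabla^2h_i(y_i)[z,z]=0$ for every $i$.

Write $z=y_iB+z_\perp$ with $y_i^\top z_\perp=0$. The Gram matrix of $y_i+\lambda z$ is that of $y_i(I+\lambda B)$ plus $\lambda^2z_\perp^\top z_\perp$. Hence

$$\nabla^2h_i(y_i)[z,z]=c\|z_\perp\|^2+p_i^2sc_m\frac{d^2}{d\lambda^2}\Big|_{\lambda=0}\mathbb E\|\gamma+\lambda B\gamma\| .$$

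This vanishes only if $z_\perp=0$ and $B\gamma$ is almost surely parallel to $\gamma$. Then $B$ is scalar, so $z\in\mathbb Ry_i$. ∎

### 5.2 Finite samples

**Theorem 5.3.** *Assume the hypotheses of Lemma 5.1, and suppose that no signed sum $\sum_i\pm p_i$ vanishes. For every $\varepsilon\in(0,1)$ there are $C_1,C_2,N_0$ such that, for each $N\ge N_0$, the following holds with probability at least $1-\varepsilon$ over the data. With $\nu=C_1N^{-1/2}$ and under (2), almost surely*

$$\limsup_{k\to\infty}\frac{\operatorname{dist}(\bar x_k^{\rm DRSM},\mathcal X)}{\beta_k}\le C_2N^{-1/4},\qquad\limsup_{k\to\infty}\frac{\operatorname{dist}(x_k^{\rm CRSM},\mathcal X)}{\beta_k}\ge\frac\kappa4 .$$

The hypotheses hold for equal fractions $p_i$ when $n\ge3$ is odd, and for almost all nearly equal fractions when $n\ge3$ is arbitrary. The proportion of outliers may be arbitrarily close to one.

**Proof.** **Part 1: the misfit.** Let $\Phi_x(a)=aa^\top x/\|x^\top a\|$, with value $0$ when $x^\top a=0$. A uniformly bounded semialgebraic family of functions is a VC-subgraph class. Its empirical means therefore have expected uniform error $O(N^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). We apply this to the entries of $\Phi_x$ for $x\in\mathcal M$.

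Suppose that $\Pi x\ne0$. Then $\mathbb E\Phi_x(a_{ij})$ equals $\nabla h_i(\Pi x)$ plus a multiple of $x$, and $\mathcal P_x$ annihilates the latter. Almost surely the data are in general position, so fewer than $2d$ samples satisfy $x^\top a_{ij}=0$. These contribute at most $2d/N$ to a subgradient.

Suppose instead that $x\in\mathcal X$. The outliers are handled in the same way. The inliers contribute a convex set with support function $z\mapsto\frac1N\sum_{a_{ij}\in\mathcal S}\|z^\top a_{ij}\|$. By the same uniform bound, its expected Hausdorff distance from $\partial h_i(0)$ is $O(N^{-1/2})$.

Hence $\mathbb E\tau\le CN^{-1/2}$. For a suitable $C_1$, Markov's inequality gives $\tau\le\nu/2$ with probability at least $1-\varepsilon$. For large $N$ we have $\nu<\kappa/3$, and Proposition 3.3 gives the claim on CRSM.

**Part 2: the iterates of DRSM.** Since no signed sum vanishes, no point of $\mathcal K$ has all its blocks on one line. By Lemma 5.2 and compactness, there is $\theta\in(0,1)$ such that $\nabla^2E\preceq(2-2\theta)I$ on a neighborhood $U$ of $\mathcal K$.

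Put $F=E-\min E$. Near each zero of the analytic function $F$, the Łojasiewicz inequality gives $F^a\le C\|\nabla F\|$ for some $a<1$. After shrinking $U$, we thus have $F\le\|\nabla E\|$ on $U$.

Fix a small $\eta>0$. If $k$ is large and $F(\mathbf y_k)\le\eta$, then (3) reads

$$\mathbf y_{k+1}=\mathbf y_k-\nabla E(\mathbf y_k)+\boldsymbol\zeta_k,\qquad\|\boldsymbol\zeta_k\|\le2\sqrt n\nu .$$

For small $\eta$ and $\nu$, the segment $[\mathbf y_k,\mathbf y_{k+1}]$ lies in $U$. Taylor's formula and Young's inequality then give

$$F(\mathbf y_{k+1})\le F(\mathbf y_k)-\tfrac\theta2F(\mathbf y_k)^2+C\nu^2 ,$$

where $\theta$, $\eta$ and $C$ do not depend on $N$. For small $\nu$, the set $\{F\le\eta\}$ is therefore invariant at late times. By Lemmas 4.3 and 5.1, it is visited infinitely often. The recursion now yields $\limsup_kF(\mathbf y_k)\le C\nu$. Since $F(\mathbf y)\ge\frac{\alpha n}2\|\hat y\|^2$ by (8), Lemma 3.2 completes the proof. ∎

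### 5.3 Local linear convergence without dither

Finally, consider the population problem with $p_i\equiv p$, so that $f_i(x)=h_i(\Pi x)$ is the same function for all agents. Call $\mathbf y^\star\in\mathcal K$ *regular* if two of its blocks have column spaces that meet only at $0$. Regular points exist whenever $n\ge3$ and $d\ge3r$. For a matrix $[U\ U']\in\mathbb R^{m\times2r}$ with orthonormal columns, take

$$y_i^\star=ps\big(U\cos\tfrac{2\pi i}n+U'\sin\tfrac{2\pi i}n\big).$$

**Theorem 5.4 (Linear convergence of the mean).** *Let $\nu=0$, and let $\mathbf y^\star$ be regular. There are $\delta,C>0$ and $q\in(0,1)$ with the following property. If*

$$\beta_0\le\delta,\qquad1\le\frac{\beta_k}{\beta_{k+1}}\le1+\delta\ \text{ for all }k,\qquad\max_i\|x_{i,0}-x^*-\beta_0y_i^\star\|<\delta\beta_0,$$

*then $\operatorname{dist}(\bar x_k,\mathcal X)\le C\beta_kq^k$ for all $k$.*

For small $\beta_0$, these initial points form a nonempty open subset of $\mathcal M^n$. The theorem covers constant stepsizes, and also $\beta_k=\mu/\sqrt{k+k_0}$ with $k_0$ large. For the latter, the errors of CRSM are not even summable unless it lands exactly on $\mathcal X$, by Proposition 3.3.

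**Proof.** **Part 1: a smooth rescaled map.** Take $x^*=\binom{I}{0}$ and write

$$x_{i,k}=\begin{pmatrix}R\,e^{\beta_k\omega_i}(I-\beta_k^2y_i^\top y_i)^{1/2}\\(-1)^k\beta_ky_i\end{pmatrix},\qquad R\in O(r),\quad\omega_i^\top=-\omega_i,\quad\omega_1=0 .$$

DRSM commutes with left multiplication of all agents by $\operatorname{diag}(R,\pm I)$. Near $(\mathbf y^\star,0)$, one step therefore has the form

$$(\mathbf y,\boldsymbol\omega)\mapsto\frac{\beta_k}{\beta_{k+1}}\,\Theta(\mathbf y,\boldsymbol\omega;\beta_k).$$

Because $\nabla h_i(\beta y_i)=\nabla h_i(y_i)$ for $\beta>0$, the map $\beta\Theta$ extends smoothly to $\beta=0$, where it vanishes. So $\Theta$ extends smoothly too. By (4),

$$\Theta(\mathbf y,\boldsymbol\omega;0)=(T(\mathbf y),(1-\alpha)\boldsymbol\omega).$$

**Part 2: an invariant manifold.** A matrix normal to $\{z:z^\top z=p^2s^2I\}$ at $y_i^\star$ has its columns in the column space of $y_i^\star$. By regularity, only $0$ is normal at every $y_i^\star$, so the constraint $\hat y=0$ is transversal. Hence $\mathcal K$ is a manifold near $\mathbf y^\star$, with tangent space $\ker\nabla^2E(\mathbf y^\star)$ by Lemma 5.2. Let

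$$\mathcal C=\{(\varrho\boldsymbol\zeta,0):\ \boldsymbol\zeta\in\mathcal K,\ \varrho\text{ near }1\}.$$

On $\mathcal C$, up to the symmetries above, $x_i=\binom{aI}{b\zeta_i}$ with scalars $a,b$ common to all agents. Then $\hat x=\binom{aI}0$, and $\nabla f_i(x_i)$ is a common multiple of $\binom0{\zeta_i}$. Tangent projection and retraction preserve this form. So, for all admissible stepsizes, a step preserves $\mathcal C$ and leaves $\boldsymbol\zeta$ unchanged.

**Part 3: contraction toward $\mathcal C$.** The operator $DT(\mathbf y^\star)=I-\nabla^2E(\mathbf y^\star)$ is symmetric. It is the identity on the tangent space of $\mathcal K$. By Lemma 5.2 and regularity, it has norm $q_0<1$ on the orthogonal complement. The vector $\mathbf y^\star$ is an eigenvector with eigenvalue $-(1-\alpha)$, so $q_0\ge1-\alpha$.

Choose local coordinates $(\boldsymbol\zeta,\varrho,w)$ with $\mathcal C=\{w=0\}$, in which $w$ isometrically parametrizes the normal space of $\mathcal C$ at $(\mathbf y^\star,0)$. At that point, with $\beta=0$, the derivative of $\Theta$ is block diagonal, and its $\varrho$- and $w$-blocks have norm at most $q_0$.

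Fix $q\in(q_0,1)$. By Part 2 and the mean value theorem, there is a fixed neighborhood on which, for all small $\delta$, one step satisfies

$$\|w^+\|\le q\|w\|,\qquad\|\boldsymbol\zeta^+-\boldsymbol\zeta\|\le\|w\|,\qquad|\varrho^+-1|\le q|\varrho-1|+\|w\|+C\delta .$$

The initial coordinates are within $O(\delta)$ of $(\mathbf y^\star,1,0)$. By induction they remain so, and $\|w_k\|\le q^k\|w_0\|$. Since $\hat y=0$ on $\mathcal C$, we have $\|\hat y_k\|\le C\|w_k\|$. Finally, $\Pi\bar x_k=\pm\beta_k\hat y_k(\hat x_k^\top\hat x_k)^{-1/2}$, and (1) gives the claim. ∎

**Remark 5.5.** The initial errors need not be balanced. By continuity over finitely many steps, the theorem also holds when $\mathbf y^\star$ is replaced by any point whose $T$-orbit has no zero block and converges to a regular point.

For example, let $\alpha<1$, $n\ge3$ and $m\ge nr$. Take mutually orthogonal errors, $y_i^\top y_j=\rho^2\delta_{ij}I$, with $0<\rho<\ell:=cps$. Then $y_i=aU_0+bU_i$ for orthonormal frames with $U_0^\top U_i=0$ and $\sum_{i\ge1}U_i=0$. The map $T$ acts by

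$$a^+=(\ell/\rho-1)a,\qquad b^+=(\ell/\rho-1+\alpha)b,\qquad\rho=\sqrt{a^2+b^2}.$$

Since $\ell-\rho\le\rho^+<\ell$, we have $\rho\ge\ell/2$ at least every second step. The ratio $a/b$ always decreases, and at those steps it is divided by at least $1+\alpha$. Thus $a/b\to0$, so $\rho^+=\ell-(1-\alpha)\rho+o(1)$ and $\rho\to ps$. The limit $(psU_i)_i$ is regular.

## 6 Concluding Remarks

At a sharp minimum with rotational symmetry, the consensus step of DRSM drives the oscillations of the agents out of phase. Their mean is then more accurate than the centralized iterate by a factor that grows with the number of agents. For DPCP it also grows with the sample size, and on the population problem it grows exponentially in time.

This gives a mechanism for the observation of Wang et al. (2023), although our theorems do not cover their exact experiment, which uses a fixed sample and no dither. It remains open whether sampling differences between the agents can replace the dither, and whether $N^{-1/4}$ can be improved to $N^{-1/2}$ in Theorem 5.3.
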